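# Depth laws for mesa-optimization on noise-free random orthogonal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers trained to predict linear dynamical systems appear to solve a least-squares problem in their forward pass, one iteration per layer. We ask how fast the error can fall with depth on the task for which this account was proposed: a single trajectory of a random orthogonal matrix. We treat the noise-free, fully observed case in even dimension $n$. After $\alpha n$ transitions with $\alpha<1$, the best $k$-step mesa-optimizer has excess risk $\exp[-(1+o(1))\log^2k/(4\log\frac1{1-\alpha})]$, as first $n$ and then $k$ tend to infinity. No polynomial predictor of the same degree improves the constant in this exponent. Beyond $n$ transitions the Bayes risk vanishes, yet every such predictor has risk at least $k^{-4-o(1)}$, uniformly in dimension and context length. To reach excess risk $\varepsilon$, attention-only linear Transformers of any width therefore need depth $\Omega(\sqrt{\log(1/\varepsilon)})$ in the first regime and $\Omega(\log(1/\varepsilon))$ in the second. Unmasked attention attains both orders. With independent Gaussian inputs and $\alpha\ne1$, it needs only $O(\log\log(1/\varepsilon))$ layers.

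---

A model trained only to predict its next input can end up running a learning algorithm of its own. Von Oswald et al. [1] documented this behavior, called mesa-optimization, in Transformers trained on trajectories of random orthogonal matrices. They explained it by a construction in which linear attention layers perform Chebyshev iterations on a least-squares problem. They also introduced the mesa-layer, which solves that problem outright. Their Proposition 2 states that the error of the construction decreases with depth. It gives no rate, and it leaves open whether other networks do better.

For regression on independent inputs, these questions are well studied. Unmasked attention can run second-order methods [2, 3], worst-case lower bounds follow from counting polynomial degrees [4], and average-case depth laws follow from the covariance spectrum [5]. Less is known about trajectories. Single layers have been analyzed for commuting dynamics [6, 7]. General orthogonal dynamics can be predicted consistently when depth and context both grow without bound [8]. For noisy stable systems, Cole et al. [9] gave a construction of logarithmic depth and a lower bound for one layer. Zhou et al. [10] obtained a depth-dependent error floor for scalar autoregressions with a random overall scale. To our knowledge, no depth law is known for the task of [1] in high dimension.

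In this paper, we derive such laws for the noise-free task. The usual analysis through a condition number does not apply, because the covariance of a trajectory has no spectral gap in the limit. For contexts shorter than the dimension, we find a log-normal law and its exact constant. We show that the construction of [1] attains this constant and that no predictor of the same degree beats it. For longer contexts, convergence slows to a power law, however much data is supplied.

## Results

Let $n$ be even. Draw $W$ from the Haar measure on $O(n)$, draw $s_0\sim\mathcal N(0,I/n)$ independently, and set $s_{j+1}=Ws_j$. Up to a rescaling, this is the fully observed linear generator of [1] with its noise set to zero. A predictor $f$ sees $t\ge1$ transitions and has risk

$$R(f)=\mathbb E\,\|s_{t+1}-f(s_0,\dots,s_t)\|^2 .$$

The zero predictor has risk 1. The Bayes risk is $(1-t/n)_+$. It is attained by minimum-norm least squares, that is, by a mesa-layer with vanishing regularization (Lemma 1). We call $R(f)-(1-t/n)_+$ the *excess risk*.

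Write $S=[s_0,\dots,s_{t-1}]$ and $\Sigma=SS^\top$. The construction of [1] uses $k-1$ causal layers to precondition the query, and one more for a gradient step. We accordingly call

$$f=\Big(\sum_{j<t}s_{j+1}s_j^\top\Big)\,p(\Sigma)\,s_t,\qquad \deg p<k, \tag{1}$$

a *$k$-step mesa-optimizer*. The coefficients of $p$ may depend on $n$, $t$ and $k$, but not on the data.

Let $\mathcal E_k^{\rm mesa}$ be the least excess risk of a predictor of the form (1). Let $\mathcal E_k^{\rm poly}$ be the least excess risk over *all* polynomial maps of $(s_0,\dots,s_t)$ of degree at most $2k+1$. Then $\mathcal E_k^{\rm poly}\le\mathcal E_k^{\rm mesa}$. Logarithms are natural.

### On short contexts, Chebyshev mesa-optimization is optimal for its degree

**Proposition 1 (Log-normal depth law).** *Fix $0<\alpha<1$, let $t=\lfloor\alpha n\rfloor$, and put $\tau=\log\frac1{1-\alpha}$. There is a constant $C=C(\alpha)$ such that, for all sufficiently large $k$,*

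$$e^{-\frac{\log^2k}{4\tau}-C\log k\log\log k}\ \le\ \liminf_{n\to\infty}\mathcal E_k^{\rm poly}\ \le\ \limsup_{n\to\infty}\mathcal E_k^{\rm mesa}\ \le\ e^{-\frac{\log^2k}{4\tau}+C\log k\log\log k}.$$

*The upper bound is attained by Chebyshev iteration tuned to an interval $[k^{-1}\log^6k,\ C'k]$, with $C'=C'(\alpha)$.*

Compare this with independent Gaussian inputs. There the limiting nonzero spectrum of $\Sigma$ lies in the Marchenko–Pastur interval $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. For $\alpha\neq 1$, Chebyshev iteration then has limiting excess risk at most $4\min(\alpha,1/\alpha)^k$. So $O(\log(1/\varepsilon))$ steps suffice on independent inputs, while a trajectory requires $\exp[(2+o(1))\sqrt{\tau\log(1/\varepsilon)}]$ steps.

The reason is that a trajectory excites frequencies unevenly. At a fixed frequency, the sensitivity of least squares converges to the integral of a geometric Brownian motion run for time $\tau$. A predictor of degree $2k+1$ cannot follow least squares at frequencies where this sensitivity exceeds $k$. The proposition measures how common those frequencies are. All proofs are in *Methods*.

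### Longer contexts leave a power-law error

Once $t\ge n$, the context determines $W$ and the unregularized mesa-layer is exact. Polynomial predictors cannot make full use of this information.

**Proposition 2 (Power-law error on long contexts).**

*(i) There is an absolute constant $C$ such that, for all even $n$, all $t$ and all $k\ge3$, every polynomial predictor of degree at most $2k+1$ satisfies*
$$R(f)\ge k^{-4}(\log k)^{-C}.$$

*(ii) If $t=\lfloor\alpha n\rfloor$ with $\alpha\ge1$ fixed, then $\limsup_n\mathcal E_k^{\rm mesa}\le5k^{-1/2}\log^3k$ for all sufficiently large $k$.*

*(iii) For every $k\ge1$,*
$$\lim_{n\to\infty}\lim_{t\to\infty}\mathcal E_k^{\rm mesa}=\frac{2}{(k+1)(k+2)}.$$

The difficulty in (i) is uniformity in the dimension. About one in $k$ invariant planes of $W$ is excited too weakly for the predictor to detect. But the eigenvalues of $W$ repel each other, so the detected rotation angles carry information about the undetected ones. We bound the value of this information by a local entropy estimate.

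### The depth needed by any linear Transformer

By a *linear Transformer* we mean a stack of residual linear self-attention layers with an affine readout. Each input token may be any affine function of the observations, so token binding and positional encodings are free. Width, number of heads, weights and masks are arbitrary.

Let $L_\alpha(\varepsilon)$ be the least depth at which some sequence of such networks has $\limsup_n$ excess risk at most $\varepsilon$, when $t=\lfloor\alpha n\rfloor$.

**Proposition 3 (Minimal depth).** *For fixed $\alpha$, as $\varepsilon\to0$,*

$$L_\alpha(\varepsilon)=\begin{cases}\Big(\dfrac{2}{\log3}+o(1)\Big)\sqrt{\log\dfrac1{1-\alpha}\,\log\dfrac1\varepsilon},&0<\alpha<1,\\[3mm]\Theta\big(\log(1/\varepsilon)\big),&\alpha\ge1.\end{cases}$$

*The lower bounds hold in particular for causal networks. The upper bounds use three heads, width $6n$, and attention that is unmasked within the observed prefix.*

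The $O(\log\log(1/\varepsilon))$ depth of second-order in-context methods [2] is therefore unattainable on this task, for every $\alpha>0$.

## Discussion

Our results mark how far the construction of [1] can be improved on its own task. On short contexts, no predictor of the same degree improves the leading term of its error exponent. This includes predictors that exploit the orthogonality of $W$ or the Toeplitz structure of the data. A linear Transformer can gain at leading order only by raising its degree faster, and Proposition 3 gives the limit of that gain. The results also quantify the advantage of the mesa-layer, which is Bayes optimal here in one layer once tokens are bound.

Several ingredients come from earlier work. The independence of the recurrence coefficients in Lemma 1 is due to Killip and Nenciu [11]. Lemma 3 follows the Prüfer-phase method used for such coefficients by Killip and Stoiciu [12]. The moment matching in Proposition 2 is a classical device in statistical lower bounds [13]. Degree counting for linear attention appears in [4, 10]. The network in Proposition 3 adapts Chebyshev-accelerated Newton iteration [14] and the GD++ algorithm analyzed in [2]. Zheng et al. [7] observed that one gradient step is inconsistent for Gaussian initial tokens, and Proposition 2(iii) is a version of this effect for every $k$. Onatski and Kargin [15] found vanishing singular values in a different random Toeplitz ensemble. The new steps are the shift inequality (6), the tail estimate in Lemma 4, and the dimension-free argument for Proposition 2(i).

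The analysis has limits. It does not cover noise, softmax attention, normalization, non-polynomial MLPs, or the data-dependent step sizes of conjugate gradients [16]. Proposition 1 is asymptotic and makes no numerical prediction for the small models trained in [1]. We do not show that causal networks attain the upper bounds in Proposition 3. The exact power-law exponent of the best polynomial predictor on long contexts also remains open.

## Methods

The letter $C$ denotes a positive constant that may change from line to line. It may depend on $\alpha$, except in the proof of Proposition 2(i), where it is absolute.

### Background facts

**(B1) Orthogonal polynomials on the circle** [17, Chs. 1–2]. Let $\mu$ be a finite, conjugation-symmetric measure on the unit circle with more than $t$ support points. Let $\Psi_j$ be its monic orthogonal polynomials, which are real. Write $\sigma_j$ for their norms, $\psi_j=\Psi_j/\sigma_j$, and $\Psi_j^*(z)=z^j\Psi_j(1/z)$. For $j<t$,

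$$\Psi_{j+1}=z\Psi_j-\gamma_j\Psi_j^*,\qquad\sigma_{j+1}^2=(1-\gamma_j^2)\sigma_j^2,\qquad|\gamma_j|<1 .$$

The polynomial $\psi_t$ has no zeros on the circle. The Bernstein–Szegő and Christoffel–Darboux formulas state that

$$\int|Q|^2d\mu=\int_0^{2\pi}\frac{|Q|^2}{|\psi_t|^2}\frac{d\theta}{2\pi}\quad(\deg Q\le t),\qquad\sum_{j<t}\psi_j(z)\overline{\psi_j(\zeta)}=\frac{\psi_t^*(z)\overline{\psi_t^*(\zeta)}-\psi_t(z)\overline{\psi_t(\zeta)}}{1-z\bar\zeta}.$$

**(B2) Eigenangles** [18, 19]. Put $N=n/2$. Given $\det W=1$, the eigenvalues are $e^{\pm i\theta_a}$ for $a\le N$. In random order, the angles have density proportional to $\prod_{a<b}(\cos\theta_a-\cos\theta_b)^2$ on $(0,\pi)^N$. They form a determinantal process with a real projection kernel $K$ and intensity

$$\rho(\theta)=K(\theta,\theta)=\frac1\pi\Big(N+\sum_{j=1}^{N-1}\cos2j\theta\Big).$$

Given also $\theta_1=\theta$, the other angles form a projection determinantal process with intensity $\rho(y)-K(\theta,y)^2/\rho(\theta)$.

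Given $\det W=-1$, the eigenvalues are $\pm1$ and $N-1$ conjugate pairs, whose angles again form such a process. For either determinant the intensity is at most $n/\pi$.

For these processes, the count in an interval is distributed as a sum of independent Bernoulli variables. Moreover $\operatorname{Var}\sum_a\varphi(\theta_a)\le\int\varphi^2\rho$, and $\mathbb E\prod_a(1+\varphi(\theta_a))\le\exp\int\varphi\rho$ when $\varphi\ge0$.

**(B3) Laguerre polynomials** [20]. For complex polynomials $q$ of degree at most $d$, and $x\ge0$,

$$\int_0^\infty|q|^2e^{-w}dw\ge\frac{e^{-2dx}}{d+1}|q(-x)|^2,\qquad\min_{q(0)=1}\int_0^\infty|q|^2we^{-w}dw=\frac2{(d+1)(d+2)}.$$

Both follow by orthonormal expansion and Cauchy–Schwarz, since $0<L_j(-x)\le e^{jx}$ and $L_j^{(1)}(0)^2/(j+1)=j+1$.

The Gauss–Radau rule is a probability measure on $[0,\infty)$ with mass $1/(d+1)$ at zero. It has the same moments as $e^{-w}dw$ up to order $2d$.

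**(B4) The M. Riesz theorem.** For $1<s<\infty$, the projection $\Pi_+$ onto nonnegative Fourier modes has norm at most $C\max(s,\frac s{s-1})$ on $L^s$ of the circle.

### Trajectories as orthogonal polynomials

Let $\mu$ be the spectral measure of $W$ at $s_0$. Thus $\|Q(W)s_0\|^2=\int|Q|^2d\mu$ for real polynomials $Q$. The measure puts mass $w_a/n$ at each of $e^{\pm i\theta_a}$, where the $w_a$ are independent unit exponentials, independent of $W$. A real eigenvalue receives an independent mass $\chi_1^2/n$.

The moments of $\mu$ are $c_j=\langle s_0,s_j\rangle$, and $\langle s_i,s_j\rangle=c_{|i-j|}$. Write $\mathbf c=(c_0,\dots,c_t)$ and $G=S^\top S$.

**Lemma 1.** *The variables $c_0,\gamma_0,\dots,\gamma_{n-2}$ are independent, and $\gamma_j$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-j}$. The Bayes risk is $(1-t/n)_+$. For $t<n$, the Bayes residual is $W\Psi_t(W)s_0$. For $t\le n-2$, the density of $\mathbf c$ is proportional to*

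$$e^{-nc_0/2}\,\sigma_t^{\,n-t-2}\,(\det G)^{-1/2} \tag{2}$$

*on the cone where $(c_{|i-j|})_{0\le i,j\le t}$ is positive definite.*

*Proof.* Condition on $s_0,\dots,s_j$, with $j<n$. Then $W$ is uniform among the orthogonal maps consistent with these observations. The known vector $e_j=\Psi_j(W)s_0$ is orthogonal to $s_0,\dots,s_{j-1}$. So $We_j$ is uniform on the sphere of radius $\sigma_j$ in $\{s_1,\dots,s_j\}^\perp$.

The known vector $\Psi_j^*(W)s_0$ lies on the same sphere, and $\gamma_j=\langle We_j,\Psi_j^*(W)s_0\rangle/\sigma_j^2$. This proves the first claim.

For $t<n$, it also follows that the conditional mean of $s_{t+1}$ is $W(s_t-e_t)$. This is the minimum-norm least-squares prediction, and its risk is

$$\mathbb E\sigma_t^2=\prod_{j<t}\Big(1-\frac1{n-j}\Big)=1-\frac tn .$$

For $t\ge n$, the columns of $S$ span $\mathbb R^n$ and least squares is exact.

Finally, orthogonality of $\Psi_{j+1}$ to the constant 1 shows that $c_{j+1}-\sigma_j^2\gamma_j$ is a function of $c_0,\dots,c_j$. The density of $\gamma_j$ is proportional to $(1-\gamma_j^2)^{(n-j-3)/2}$, and $nc_0\sim\chi_n^2$. Hence the density of $\mathbf c$ is proportional to

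$$\sigma_0^{n-2}e^{-nc_0/2}\prod_{j<t}\sigma_j^{-2}\Big(\frac{\sigma_{j+1}}{\sigma_j}\Big)^{n-j-3}=e^{-nc_0/2}\sigma_t^{n-t-2}\prod_{j<t}\sigma_j^{-1}.$$

Since $\det G=\prod_{j<t}\sigma_j^2$, this is (2). ∎

**Lemma 2.** *For every predictor of degree at most $2k+1$, there is one with no larger risk whose residual is $F(W)s_0$. Here $F$ is real and monic of degree $t+1$, and its coefficients are polynomials of degree at most $k$ in $\mathbf c$.*

*Proof.* Average $U^\top f(Us_0,\dots,Us_t)$ over $U\in O(n)$. By convexity and invariance of the data law, the risk does not increase. By the first fundamental theorem for $O(n)$ [21], the averaged map equals $\sum_{j\le t}p_js_j$, where each $p_j$ is a polynomial of degree at most $k$ in the inner products. Take $F(z)=z^{t+1}-\sum_jp_jz^j$. ∎

### A Brownian limit at each frequency

Let $t=\lfloor\alpha n\rfloor$ with $0<\alpha<1$. Fix $z=e^{i\theta}$ with $0<\theta<\pi$. Identifying $\mathbb C$ with $\mathbb R^2$, define the $2\times2$ matrix

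$$M=\frac1n\sum_{j<t}\psi_j(z)\psi_j(z)^\top .$$

Let $B$ be a Brownian motion with $\operatorname{Var}B(v)=2v$, and put $A=\int_0^\tau e^{B(v)}dv$. For a random function on the circle, write $\|f\|_q^q=\mathbb E\int|f|^q\frac{d\theta}{2\pi}$.

**Lemma 3.** *As $n\to\infty$, the pair $(M,\sigma_t^2)$ converges in law to $(\frac A2I,\,1-\alpha)$. For each fixed $q\ge1$,*

$$\|\Psi_t\|_q\to e^{\tau q/4},\qquad\|\psi_t\|_q\to e^{\tau q/4+\tau/2}. \tag{3}$$

*Proof.* For $j<t$, the variable $\gamma_j$ is symmetric, $\mathbb E\gamma_j^2=1/(n-j)$, and $\mathbb E\gamma_j^4=O(n^{-2})$. Hence $\max_j|\gamma_j|\to0$ in probability and $\sum_j|\gamma_j|=O_{\mathbb P}(\sqrt n)$. Also $\sigma_{\lfloor xn\rfloor}^2\to1-x$ in probability, uniformly on $[0,\alpha]$.

Set $b_j=\Psi_j^*(z)/(z\Psi_j(z))$, which has modulus one. The recurrence gives

$$\Psi_{j+1}(z)=z\Psi_j(z)(1-\gamma_jb_j),\qquad b_{j+1}^2=\bar z^2b_j^2+O(|\gamma_j|).$$

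Sum the second identity and use $z^2\ne1$. The partial sums of $b_j^2$ are then uniformly $O_{\mathbb P}(\sqrt n)$. By summation by parts, the partial sums of $b_j^2/(n-j)$ tend uniformly to zero.

Now expand

$$\log|1-\gamma_jb_j|^2=-2\gamma_j\operatorname{Re}b_j-\gamma_j^2\operatorname{Re}(b_j^2)+O(|\gamma_j|^3).$$

The cubic terms have negligible sum. So do the quadratic terms, because replacing $\gamma_j^2$ by its mean changes their sum by a martingale of variance $O(1/n)$. The linear terms are martingale differences with conditional variances $(2+2\operatorname{Re}(b_j^2))/(n-j)$. The martingale invariance principle yields

$$\log|\Psi_{\lfloor xn\rfloor}(z)|^2\ \Rightarrow\ B\Big(\log\frac1{1-x}\Big)\quad\text{as processes on }[0,\alpha].$$

A change of variables now gives $\operatorname{tr}M\Rightarrow A$.

The two eigenvalues of $M$ differ by $\frac1n|\sum_j\psi_j(z)^2|$. We have $\psi_{j+1}^2=z^2\psi_j^2(1+O(|\gamma_j|))$ and $\max_j|\psi_j(z)|=O_{\mathbb P}(1)$. Summing as before shows that this difference tends to zero.

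For the moments, symmetry and a Taylor expansion on $|\gamma_j|\le\frac12$ give

$$\mathbb E\big[|1-\gamma_jb|^q(1-\gamma_j^2)^{-q/2}\big]\le1+C_q/n$$

for large $n$, uniformly over $|b|=1$. The region $|\gamma_j|>\frac12$ contributes an exponentially small amount. Each negative moment of $c_0$ is also bounded for large $n$. So each moment of $\psi_t(z)$ and $\Psi_t(z)$ is bounded, uniformly in $z$ and large $n$. Uniform integrability gives (3). ∎

### Proof of Proposition 1: lower bound

Take $F$ from Lemma 2. The polynomial $F-z\Psi_t$ has degree at most $t$. By Lemma 1 and the Bernstein–Szegő formula, the excess risk equals

$$\frac1\pi\int_0^\pi\mathbb E\,\Delta_\theta(\mathbf c)\,d\theta,\qquad\Delta_\theta(\mathbf c)=\sigma_t^2\,\frac{|F(z)-z\Psi_t(z)|^2}{|\Psi_t(z)|^2},\quad z=e^{i\theta}. \tag{4}$$

We bound the integrand at each $\theta$ by adding a small amount of energy at that frequency.

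**The shift.** For $u\ge0$, put $c_j^u=c_j+\frac un\cos j\theta$. This translation maps the cone of Lemma 1 into itself. It adds $\frac unQ_1(z)\cdot Q_2(z)$ to the inner product of real polynomials $Q_1,Q_2$, where the dot product is taken in $\mathbb R^2$. Consequently

$$\sigma_t^u\ge\sigma_t,\qquad\det G^u=\det G\,\det(I+uM),\qquad\Psi_t^u(z)=(I+uM)^{-1}\Psi_t(z). \tag{5}$$

The first relation holds because $\sigma_t$ is the least norm of a monic polynomial of degree $t$. The second is the matrix determinant lemma. For the third, write $\Psi_t^u=\Psi_t+\sum_{j<t}d_j\psi_j$. Orthogonality to $\psi_j$ in the new inner product gives $d_j=-\frac un\psi_j(z)\cdot\Psi_t^u(z)$. Evaluating at $z$ proves the claim.

By (2) and (5), the density at $\mathbf c^u$ is at least $e^{-u/2}\det(I+uM)^{-1/2}$ times the density at $\mathbf c$. Since $\Delta_\theta\ge0$, for every $u\ge0$ we obtain

$$\mathbb E\,\Delta_\theta(\mathbf c)\ \ge\ e^{-u/2}\,\mathbb E\big[\det(I+uM)^{-1/2}\Delta_\theta(\mathbf c^u)\big]. \tag{6}$$

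**Polynomials cannot follow the shift.** Let $\Omega$ be the event that $\sigma_t^2>(1-\alpha)/2$ and that both eigenvalues of $M$ lie in $(k,k^2)$. Fix $\mathbf c\in\Omega$ and put $Z=\Psi_t(z)$. Let $Y(u)$ be $\bar zF(z)$ evaluated at $\mathbf c^u$. Then

$$Q(u)=\frac{(I+uM)Y(u)-Z}{|Z|}$$

is an $\mathbb R^2$-valued polynomial of degree at most $k+1$. By (5),

$$\det(I+uM)^{-1/2}\Delta_\theta(\mathbf c^u)\ \ge\ \frac{1-\alpha}2\,\frac{|Q(u)|^2}{(1+uk^2)^3}\ \ge\ \frac{1-\alpha}{2k^6}\,e^{-3u}|Q(u)|^2 .$$

Choose a unit eigenvector $v$ of $M$ with $(v\cdot Z)^2\ge|Z|^2/2$, and let $\xi>k$ be its eigenvalue. Whatever the predictor, $(v\cdot Q(-1/\xi))^2\ge\frac12$. So (B3) gives

$$\int_0^\infty e^{-4u}|Q(u)|^2du\ge\frac{e^{-16}}{8(k+2)} .$$

Averaging (6) against $\frac12e^{-u/2}du$ yields $\mathbb E\Delta_\theta\ge\mathbb P(\Omega)/(Ck^7)$. The right side does not involve the predictor. By (4), Lemma 3 and Fatou's lemma,

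$$\liminf_n\mathcal E_k^{\rm poly}\ \ge\ \frac{\mathbb P(2k<A<2k^2)}{Ck^7}.$$

**The Brownian probability.** Write $B(v)$ as $vy/\tau$ plus an independent Brownian bridge, where $y\sim\mathcal N(0,2\tau)$. With a fixed positive probability, the bridge is bounded by 1 in absolute value. In that case $A$ is within a factor $e$ of $\tau(e^y-1)/y$.

If also $y-\log k-2\log\log k\in[0,1]$, then $A$ has order $k\log k$, which lies in $(2k,2k^2)$ for large $k$. This condition on $y$ has probability at least $\exp(-\frac{\log^2k}{4\tau}-C\log k\log\log k)$. ∎

### Proof of Proposition 1: upper bound

Define a probability measure $\nu$ by $\int h\,d\nu=\mathbb E\,s_t^\top h(\Sigma)s_t$. The residual of (1) is $Wr(\Sigma)s_t$, where $r(x)=1-xp(x)$. The atom of $\nu$ at zero is the Bayes risk, so

$$\mathcal E_k^{\rm mesa}=\min_{\deg r\le k,\ r(0)=1}\ \int_{x>0}r^2\,d\nu . \tag{7}$$

**Lemma 4.** *Let $t=\lfloor\alpha n\rfloor$.*

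*(a) For each $\alpha>0$, there is $C_1$ such that $\int x^md\nu\le(C_1m)^m$ for all integers $m\ge2$ and all $n$.*

*(b) If $\alpha<1$, then $\limsup_n\nu((0,x])\le x^{m+1}e^{\tau m^2+Cm\log m}$ for all $x>0$ and all integers $m\ge2$.*

*Proof.* Identify $\mathbb R^t$ with the real polynomials of degree less than $t$, inside $L^2(d\theta/2\pi)$. Let $\Pi=\Pi_+-z^t\Pi_+z^{-t}$ be the projection onto the corresponding Fourier modes.

(a) Let $D_d=\sum_{|j|<d}(1-|j|/d)z^j$ be the Fejér kernel. It has mean 1 and takes values in $[0,d]$. The function $g=(2D_{2t}-D_t)*\mu$ has Fourier coefficients $c_{|j|}$ for $|j|\le t$. Hence $Gf=\Pi(gf)$ and $S^\top s_t=\Pi(gz^t)$, so

$$\int x^md\nu=\mathbb E\,\langle gz^t,(\Pi g)^mz^t\rangle .$$

Apply Hölder's inequality with the two outer copies of $g$ in $L^4$ and the other $m-1$ in $L^{2m-2}$. Every $\Pi$ then acts at an exponent in $[4/3,4]$. By (B4), the moment is at most $C^m\|g\|_4^2\|g\|_{2m-2}^{m-1}$. It remains to show that $\|g\|_q\le Cq$.

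For $d\le2t$, the nonreal eigenvalues contribute $\sum_aw_ah(\theta_a)$ to $(D_d*\mu)(\theta)$, where

$$h(y)=\frac{D_d(\theta-y)+D_d(\theta+y)}n\le4\alpha,\qquad\int_0^\pi h=\frac{2\pi}n .$$

Take $\eta=1/(8\alpha)$. Integrating out the weights and using (B2),

$$\mathbb E\,e^{\eta\sum_aw_ah(\theta_a)}\le\mathbb E\prod_a\big(1+2\eta h(\theta_a)\big)\le e^{4\eta}.$$

Each real eigenvalue multiplies this exponential moment by at most $\mathbb Ee^{\chi_1^2/4}=\sqrt2$. Thus $\|g\|_q\le Cq$.

(b) Write $s_t=Sa+e_t$, where $a=z^t-\Psi_t$ and $e_t\in\ker\Sigma$. The spectral theorem gives

$$\nu((0,x])=\mathbb E\,a^\top G\,\mathbf 1_{(0,x]}(G)\,a\le x^{m+1}\,\mathbb E\,a^\top G^{-m}a .$$

The Christoffel–Darboux kernel represents $G^{-1}$, so

$$G^{-1}f=\psi_t^*\,\Pi_+(\overline{\psi_t^*}f)-\psi_t\,\Pi_+(\overline{\psi_t}f).$$

Put $q=2m+2$, and note that $|\psi_t^*|=|\psi_t|$ on the circle. For $0\le i<m$, Hölder's inequality and (B4) at exponent $q/(2i+2)$ give

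$$\|G^{-1}f\|_{q/(2i+3)}\le Cm\,\|\psi_t\|_q^2\,\|f\|_{q/(2i+1)}.$$

After $m$ steps we reach the exponent dual to $q$. Therefore

$$\mathbb E\,a^\top G^{-m}a\le(Cm)^m\,\|\psi_t\|_q^{2m}\,(1+\|\Psi_t\|_q)^2 .$$

By (3), the limit of the right side is at most $e^{\tau m^2+Cm\log m}$. ∎

We now choose the filter. Put $x_-=k^{-1}\log^6k$ and $x_+=16C_1k$, with $k$ large. Writing $T_j$ for the Chebyshev polynomials, define

$$r_j(x)=T_j\Big(\frac{x_++x_--2x}{x_+-x_-}\Big)\Big/\,T_j\Big(\frac{x_++x_-}{x_+-x_-}\Big). \tag{8}$$

Let $\zeta=2e^{-2k\sqrt{x_-/x_+}}$. The standard Chebyshev estimates give $|r_k|\le1$ on $[0,x_-]$ and $|r_k|\le\zeta$ on $[x_-,x_+]$. Beyond $x_+$ we have $|r_k(x)|\le\zeta(8x/x_+)^k$, because $|T_k(y)|\le|2y|^k$ for $|y|\ge1$.

By Lemma 4(a), $\int(8x/x_+)^{2k}d\nu\le1$. So for every $\alpha>0$,

$$\int_{x>0}r_k^2\,d\nu\le\nu((0,x_-])+8e^{-\log^3k/\sqrt{C_1}} . \tag{9}$$

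For $\alpha<1$, apply Lemma 4(b) with $m=\lfloor\log(1/x_-)/(2\tau)\rfloor$. This gives the stated bound. ∎

### Proof of Proposition 2

For part (i) we condition on $\det W=1$, which loses a factor of at most 2 in the risk. We first measure how much the other angles reveal about one of them.

Partition $[0,\pi]$ into equal intervals of length $\delta\ge1/n$, and let $I$ be the interval containing $\theta_a$. Given $I$ and the other angles, $\theta_a$ has density

$$\omega_a=\frac{e^{v_a}\mathbf 1_I}{\int_Ie^{v_a}},\qquad v_a(\phi)=\sum_{b\ne a}\log\big[(\cos\phi-\cos\theta_b)^2\big].$$

Put $J_a=-\operatorname{avg}_I\log(\delta\omega_a)$. This is nonnegative by Jensen's inequality.

**Lemma 5.** *$\mathbb EJ_a\le2\log(n\delta)+C$ and $\mathbb EJ_a^2\le Cn\delta$.*

*Proof.* Let $X=v_a(\theta_a)-\operatorname{avg}_Iv_a$. Given $I$ and the other angles, the mean of $X$ is $J_a+\int\omega_a\log(\delta\omega_a)$, which is at least $J_a$. So it suffices to prove both bounds for $X$.

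Condition instead on $\theta_a=\theta$. Then $X=\sum_{b\ne a}\varphi(\theta_b)$, where

$$\varphi(y)=2\operatorname*{avg}_{\phi\in I}\log\Big|\frac{\cos\theta-\cos y}{\cos\phi-\cos y}\Big|=-\sum_{j\ge1}\frac4j\Big(\cos j\theta-\operatorname*{avg}_{\phi\in I}\cos j\phi\Big)\cos jy .$$

By Parseval's identity, $\int\varphi^2\le C\sum_j\min(1,j\delta)^2/j^2\le C\delta$. By (B2), the conditional variance of $X$ is at most $Cn\delta$. Its conditional mean is $\int\varphi\rho-\int\varphi\kappa$, where $\kappa(y)=K(\theta,y)^2/\rho(\theta)$ is a probability density bounded by $n/\pi$.

The term $\int\varphi\rho$ equals $U(\theta)-\operatorname{avg}_IU$, with $U(\theta)=-\sum_{j=1}^{N-1}\cos(2j\theta)/j$. It has bounded second moment, because $U$ is bounded in $L^2$ and $\theta_a$ has bounded density. The other term satisfies $(\int\varphi\kappa)^2\le\int\varphi^2\kappa\le Cn\delta$. This proves $\mathbb EX^2\le Cn\delta$.

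For the first moment, use $|\cos\phi-\cos y|\le\delta+|\theta-y|$ and $|\cos\theta-\cos y|\ge|\theta-y|\sin\theta/\pi$. These give

$$-\varphi(y)\le2\log(n\delta)+2\log\Big(1+\frac1{n|\theta-y|}\Big)+2\log\frac\pi{\sin\theta}.$$

The second term has bounded integral against $\kappa$, and the third has bounded expectation. ∎

**Part (i): hiding planes.** We may assume that $k$ is large, since the predictor classes increase with $k$. Take $F$ from Lemma 2. By exchangeability, its risk is $\mathbb E\,w_1|F(e^{i\theta_1})|^2$.

The vector $\mathbf c$ is linear in the weights, so $F$ has degree at most $k$ in each of them. By (B3), the risk is at least

$$\frac{2\mathcal D}{(k+1)(k+2)},\qquad\mathcal D=\mathbb E\Big[\,|F(e^{i\theta_1})|^2\big|_{w_1=0}\Big].$$

We will show that $\mathcal D\ge k^{-2}(\log k)^{-C}$.

The integrand has degree at most $2k$ in each remaining weight. We may therefore draw these weights independently from the Gauss–Radau rule without changing $\mathcal D$. Each then vanishes with probability $\beta=1/(k+1)$.

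Call the indices in $H=\{a:w_a=0\}$ *hidden*. This set contains 1 and is independent of the angles. The polynomial $F$ does not depend on the hidden angles, so

$$\mathcal D=\mathbb E\,\frac1{|H|}\sum_{a\in H}|F(e^{i\theta_a})|^2 . \tag{10}$$

Since $F$ is real and monic, Jensen's formula gives

$$\operatorname{avg}_{[0,\pi]}\log|F(e^{i\theta})|\ge0. \tag{11}$$

Put $\ell=k\log^4k$. If $n\le\ell$, take $\delta=\pi$. Then (11), Jensen's inequality and Lemma 5 give

$$\mathcal D=\mathbb E\int|F|^2\omega_1\ge e^{-\mathbb EJ_1}\ge\frac1{C\ell^2},$$

which is enough. From now on, let $n>\ell$.

**Part (i): resampling locally.** Choose $\delta_0=\pi2^{-m}$ with $\ell<n\delta_0\le2\ell$, so that $m\ge1$. For $0\le i\le m$, the level-$i$ partition consists of the dyadic intervals of length $\delta_i=2^i\delta_0$. Write $\omega_{a,i}$ and $J_{a,i}$ for the corresponding quantities, and set

$$\Lambda=\sum_{i=0}^m2^{-i-1}\sum_{a\in H}\omega_{a,i}.$$

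For each $i$, we may replace $|F(e^{i\theta_a})|^2$ in (10) by its conditional mean $\int|F|^2\omega_{a,i}$. Combining the levels, and using (11) and Jensen's inequality, gives

$$\mathcal D\ \ge\ \mathbb E\,\frac1{|H|}\int_0^\pi|F|^2\Lambda\ \ge\ \frac{\pi}{\delta_0\,\mathbb E|H|}\exp\Big(\frac1\pi\,\mathbb E\int_0^\pi\log(\delta_0\Lambda)\Big). \tag{12}$$

Here $\mathbb E|H|\le1+\beta N$ and $\beta N\ge\log^4k/C$. In particular, $\delta_0\mathbb E|H|\le C\log^4k$.

Call a level-$i$ interval *sparse* if it holds fewer than $(1-\frac1{\log k})\beta N\delta_i/\pi$ hidden angles. By (B2), its number of hidden angles dominates a sum of independent Bernoulli variables with mean $\beta(N\delta_i/\pi+O(1))$. Chernoff's bound shows that it is sparse with probability at most $\exp(-2^i\log^2k/C)$.

Assign each point of $[0,\pi]$ to the smallest nonsparse interval that contains it. If there is none, assign it to $[0,\pi]$. Every interval used contains a hidden angle.

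Suppose the set $I'$ is assigned to a level-$i$ interval $I$, and let $\theta_a\in I$ be hidden. Since $\log x\le x$, the integral of $\log(\delta_i\omega_{a,i})$ over $I\setminus I'$ is at most $\delta_i$. Also $\delta_0\Lambda\ge2^{-2i-1}\delta_i\omega_{a,i}$. Hence

$$-\int_{I'}\log(\delta_0\Lambda)\le\delta_i\,(J_{a,i}+2i+2). \tag{13}$$

At level 0, average (13) over the hidden angles in $I$, and sum over the nonsparse intervals. By Lemma 5, the expected total is at most

$$2\pi+\frac{\pi\,\mathbb E|H|\;\mathbb EJ_{1,0}}{(1-1/\log k)\,\beta N}\ \le\ 2\pi\log k+C\log\log k .$$

At a level $i\ge1$, an interval is used only if one of its halves is sparse. Lemma 5 gives $\delta_i\,\mathbb E\sum_aJ_{a,i}^2\le C(n\delta_i)^2$. By Cauchy–Schwarz, the expected total of (13) at this level is at most $Cn\delta_i\exp(-2^i\log^2k/C)$. These bounds sum to $O(1)$.

Substituting into (12) gives $\mathcal D\ge k^{-2}(\log k)^{-C}$, which proves (i).

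**Part (ii).** Let $m=\lfloor(1-\sqrt{x_-})n\rfloor$, so that $m\le t$. Write

$$s_t=W^{t-m}\Psi_m(W)s_0+Sa,\qquad a=z^{t-m}(z^m-\Psi_m).$$

Projecting onto the eigenspaces of $\Sigma$ with eigenvalue at most $x_-$ gives

$$\nu([0,x_-])\le2\,\mathbb E\sigma_m^2+2x_-\|\Psi_m\|_2^2 .$$

By Lemma 1 and (3), the right side tends to $4\sqrt{x_-}$. Now apply (9).

**Part (iii).** The eigenvalues of $W$ are almost surely distinct. As $t\to\infty$, the matrix

$$\frac ntW^{-t}\Sigma W^t=\frac nt\sum_{j=1}^tW^{-j}s_0s_0^\top W^j$$

therefore converges to a block-diagonal matrix that equals $w_aI$ on the $a$-th invariant plane. That plane carries squared norm $2w_a/n$ of $s_0$. The real eigenvalues contribute $O(1/n)$ to each fixed moment.

The displayed matrix has norm at most $n\|s_0\|^2$, so dominated convergence applies. Thus the moments of $\nu$, rescaled by $n/t$, converge in the iterated limit to those of $we^{-w}dw$.

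The minimum in (7) is unchanged by rescaling. It is a continuous function of the moments wherever their Hankel matrix is positive definite. By (B3), its limit is $2/((k+1)(k+2))$. ∎

### Proof of Proposition 3

A linear attention layer is cubic in its input, so a network of depth $L$ has degree at most $3^L$. Propositions 1 and 2(i), with $2k+1=3^L$, give the lower bounds.

For the upper bounds, we realize the filter (8) with $k=3^{L-2}$. Token $j\le t$ holds $s_j$ and $s_{j-1}$, where $s_{-1}=0$. It also has an output channel and three working channels. Write $1-r_d(x)=xp_d(x)$ and $E_d=I-r_d(\Sigma)$. Up to a known nonzero scalar, which later weights absorb, the working channels hold

$$p_d(\Sigma)s_j,\qquad p_d(\Sigma)s_{j-1},\qquad E_ds_{j-1}.$$

Since $p_1$ is constant, one layer prepares these channels for $d=1$.

The identity $T_{3d}=T_3\circ T_d$ gives

$$p_{3d}(\Sigma)=b_0\,(I+b_1E_d+b_2E_d^2)\,p_d(\Sigma)$$

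for scalars $b_0,b_1,b_2$. Here $b_0\ne0$, because $T_3'$ has no zero in $(1,\infty)$.

An unmasked head with keys $p_d(\Sigma)s_{j-1}$ and values $b_1s_{j-1}+b_2E_ds_{j-1}$ multiplies its query by $b_1E_d+b_2E_d^2$. Three such heads and the residual connection therefore take $d$ to $3d$ in one layer.

A final layer applies $\sum_{j\le t}s_js_{j-1}^\top$ to $p_k(\Sigma)s_t$, which produces (1). The upper bounds in Propositions 1 and 2(ii) were proved for this filter, so they give the stated depths. ∎
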